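# THE PRICE OF DISCRETIZATION FOR GAP-ADAPTIVE ESTIMATOR LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimator learning automaton updates its action probabilities from running estimates of the reward probabilities, without consulting the number of trials behind them. Lanctôt and Oommen discretized these automata, and observed that some of them slow down by themselves as the gap between the two best actions shrinks. We study how far this adaptivity can be taken. One fixed automaton must err with probability at most $\delta\le 1/4$ in every Bernoulli environment with a unique best action. Let $T(x)$ be its worst mean convergence time over gaps of at least $x$.

Our lower bounds assume a regularity condition, *tameness*, which both algorithms of Lanctôt and Oommen satisfy. For every tame automaton with $N$ non-terminal states we prove that, for some $x_1>0$,
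$$\int_0^{x_1}\big(x^2T(x)\big)^{-N}\,\frac{dx}{x}=O(\delta).$$
For two actions and resolution $n$, the exponent $N$ improves to $n$ if the automaton never lowers the probability of the action whose freshly updated estimate is larger. A new automaton shows that this second bound is sharp. Within that class, time $x^{-2}(\ln\frac1x)^{1/n}$ is unattainable, time $x^{-2}(\ln\frac1x)^{1/n+\varepsilon}$ is attainable, and the dependence on the error is $\delta^{-1/n}$. A continuous version of the same automaton needs only $O(x^{-2}(\ln\ln\frac1x+\ln\frac1\delta))$ iterations. Thus, for tame automata, any fixed discretization makes the overhead above $x^{-2}$ exponentially larger.

## I. INTRODUCTION

### I.1 Estimator Automata and Their Adaptive Features

A learning automaton repeatedly chooses one of $r$ actions, and action $i$ is rewarded with an unknown probability $d_i$. The estimator algorithms of Thathachar and Sastry [13] keep the observed reward frequencies $\mathbf D'=(d'_1,\dots,d'_r)$ and use them to update the action probabilities. Lanctôt and Oommen [8] confined these probabilities to a finite grid, obtaining the family of Discretized Estimator Algorithms (DEAs). Their two examples are the Discrete Pursuit Algorithm (DPA) and the Discrete TS Estimator algorithm (DTSE). With parameters tuned to each environment, the discrete algorithms were generally faster than the continuous ones.

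Section V.3 of [8] considers what happens when the parameter is *not* retuned. The step of the DTSE is an increasing function of the estimated gap, so the algorithm slows down on harder problems. For gaps of 0.4, 0.1 and 0.025 it took 56, 364 and 1010 iterations. The slowdown was insufficient, since the error rate reached 17% in the last case.

Can a DEA adapt well enough to be accurate at *every* gap, and how fast can it then be? We shall see that it can. Under a regularity condition, however, no fixed grid can match the speed of a continuous automaton.

### I.2 Definitions of Learning Criteria

An environment is a vector $d\in[0,1]^r$, with $r\ge2$. For any vector $u$, the *gap* $g(u)$ is its largest component minus its second largest. An action whose estimate exceeds all the others is the *leader*. We write $Z_i$ for the number of trials of action $i$, and $\|\cdot\|$ for the maximum norm. Every action is first tried a fixed positive number of times, and iterations are counted from then on.

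**Definition I.1** A *DEA* has a finite set of states, of which $N$ are non-terminal, and a fixed initial state. Each state $s$ carries an action probability vector $p(s)$, and each terminal state names an action. In one iteration the automaton draws an action $\alpha$ from $p(s)$, receives a response $\beta$, refreshes its estimates, and moves to $s'$ with probability $K(s,s'\mid\alpha,\beta,u)$. Here $u$ is the estimate vector, taken either always before or always after the refresh, and $K$ is defined for all $u\in[0,1]^r$. The *convergence time* $\tau$ is the first time at which the state is terminal.

At *resolution* $n$, the states are probability vectors whose components are multiples of $1/(rn)$. The terminal states may be the unit vectors, or the vectors with a component above 0.99, as in the experiments of [8].

**Definition I.2** An automaton is *$\delta$-accurate* if, whenever $g(d)>0$, it converges to an action other than the best with probability at most $\delta$. Its *speed* is measured by
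$$T(x)=\sup\{\mathbf E_d\,\tau:\ g(d)\ge x\},\qquad 0<x\le1 .$$

The order of the quantifiers distinguishes $\delta$-accuracy from $\varepsilon$-optimality. The latter allows the parameter to be chosen after the environment.

## II. DISCRETIZATION AND ADAPTIVITY

### II.1 Existing Results

The convergence of pursuit algorithms has been re-examined in [10, 15], and finite-time bounds are given in [12, 14]. The guarantees for a fixed resolution require it to be large in terms of the gap. The parameter-free automaton of [4] uses Bayesian posteriors, and hence the trial counts.

When the counts may be used freely, the optimal order is known. For fixed $r$, the algorithms of [6, 7] succeed with probability $1-\delta$ within $O(x^{-2}(\ln\ln\frac1x+\ln\frac1\delta))$ trials. Farrell [3] proved that the iterated logarithm is needed along a sequence of gaps, and Chen and Li [2] extended this to almost all scales. The term $\ln\frac1\delta$ is also needed [9]. These are the strongest earlier lower bounds that we know to apply to DEAs. The theory of finite-memory tests [5] does not apply, because a DEA has exact running estimates.

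Table 1 compares these bounds with ours. The properties that it mentions are defined below.

**Table 1. The overhead $x^2T(x)$ of a $\delta$-accurate automaton, for fixed $r$, $N$ and $n$**

| Class | Growth as $x\to0$ | Growth as $\delta\to0$ | Source |
|---|---|---|---|
| Any procedure | at least $\ln\ln\frac1x$ | at least $\ln\frac1\delta$ | [2, 3, 9] |
| Continuous estimator automata | $\ln\ln\frac1x$ attained | $\ln\frac1\delta$ attained | Theorem 4.2 |
| Tame DEAs | at least $(\ln\frac1x)^{1/N}$ | at least $\delta^{-1/N}$ | Corollary 5.1 |
| Tame, steady, two actions | best is $(\ln\frac1x)^{1/n+o(1)}$ | best is $\delta^{-1/n}$ | Corollaries 5.1, 5.2 |
| Tame DEAs with deterministic updates | infinite | infinite | Corollary 5.3 |

The lower bounds in the second column may fail on a sparse set of scales.

### II.2 Two Properties

An exact fraction reveals information about its denominator, so a completely arbitrary rule could extract counts from the estimates. The following condition excludes this by making the rule insensitive to changes that are small compared with the gap. We need it only near one point.

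**Property 1:** A DEA is *$\kappa$-tame* if there are $a\in[0.4,0.6]$ and $x_0>0$ for which the following holds. Let $u=(u_1,u_2,0,\dots,0)$, where $u_1\ne u_2$ are both within $x_0$ of $a$. Let $u'=(u_1',u_2',0,\dots,0)$ satisfy $\|u'-u\|\le|u_1-u_2|/4$. Then, for all $s\neq s'$, $\alpha$ and $\beta$,
$$\kappa^{-1}K(s,s'\mid\alpha,\beta,u)\le K(s,s'\mid\alpha,\beta,u')\le\kappa K(s,s'\mid\alpha,\beta,u).$$

The DPA is 1-tame, because it uses only the identity of the leader. The DTSE is 1-tame for every monotone gain function. Indeed, its steps are bounded, monotone, integer-valued functions of differences of estimates. If $a$ avoids their finitely many jumps, the rule is constant near $(a,a,0,\dots,0)$ on each side of $u_1=u_2$.

The second property is a step-by-step form of the monotonicity in [8].

**Property 2:** Consider a two-action DEA whose states are the values $p_1\in\{0,\frac1{2n},\dots,1\}$, and whose terminal states include 0 and 1. It is *steady* if it uses the refreshed estimates and
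$$K(s,s'\mid\alpha,\beta,u)>0\quad\Longrightarrow\quad(u_1-u_2)\big(p_1(s')-p_1(s)\big)\ge0 .$$

### II.3 The Rationale

Suppose that two actions are tied. Around time $x^{-2}$, their estimates may imitate a gap of $x$ for about $x^{-2}$ iterations. The automaton has to wait out this false signal, and its state is its only clock.

A clock with $L$ stages and mean running time $T$ rings within time $x^{-2}$ with probability at least of order $(x^2T)^{-L}$. The risk recurs at every scale $x$, and the total must be $O(\delta)$.

Summing risks over scales is the idea behind the lower bounds in [2, 3]. The limited precision of finite Markov clocks is classical [1], as is the use of rare random transitions in finite automata [5]. The difficulty here is that the clock and the estimates are driven by the same responses, while the automaton also controls the sampling.

## III. THE LOWER BOUND

**Theorem 3.1** Let a DEA with $N$ non-terminal states be $\kappa$-tame and $\delta$-accurate, with $\delta\le1/4$. Put $L=N$ in general, and $L=n$ if it is steady with resolution $n$. Then there is an $x_1>0$ such that
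$$\int_0^{x_1}\big(x^2T(x)\big)^{-L}\,\frac{dx}{x}\le C\delta .\tag{3.1}$$
The constant $C$ depends only on $L$ and $\kappa$. The number $x_1$ depends only on these, on $x_0$, and on the number of initial trials.

In this section, $c$ and $C$ denote positive constants that depend only on $L$ and $\kappa$ and may change from line to line. The number $z$ is a sufficiently large power of two.

### III.1 Preliminaries

We regard the responses of each action as drawn in advance. Let $S(k)$ be the number of rewards in $k$ trials of one action, minus its mean. For $A,\epsilon>0$,
$$\Pr\{S(k)\ge A+\epsilon k\text{ for some }k\ge0\}\le e^{-8A\epsilon},\tag{3.2}$$
because $\exp(8\epsilon S(k)-8\epsilon^2k)$ is a supermartingale by Hoeffding's lemma. The same bound holds for $-S$. In particular,
$$\Pr\{|S(k)|\ge\epsilon k\text{ for some }k\ge k_0\}\le2e^{-2\epsilon^2k_0}.\tag{3.3}$$

Let $o=(a,a,0,\dots,0)$ be the tied environment. The probability of converging to action 1 by time $t$ is continuous in $d$, and is at most $\delta$ when action 2 is best. The probability of converging to any other action by time $t$ is at most $\delta$ when action 1 is best. Letting $d\to o$ and then $t\to\infty$ gives
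$$\mathbf P_o(\tau<\infty)\le2\delta\le\tfrac12 .\tag{3.4}$$

For the analysis, we continue the process after $\tau$ with the state frozen, choosing actions 1 and 2 with probability $1/2$ each. All environments in this section have $d_i=0$ for $i\ge3$, so the estimates of those actions are always zero.

**Lemma 3.1** Let $d$ differ from $o$ only in the coordinates $I\subseteq\{1,2\}$, and by at most $C/\sqrt z$. Let $E$ be an event that depends on the responses of each action in $I$ only through the first $Cz$ of them. Then $\mathbf P_o(E)^2\le C'\,\mathbf P_d(E)$ and $\mathbf P_d(E)^2\le C'\,\mathbf P_o(E)$, where $C'$ depends only on $C$.

**Proof:** In either direction, the likelihood ratio of these responses has second moment $(1+O(1/z))^{O(z)}\le C'$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma expresses the imprecision of a finite clock. Its proof changes one row at a time, as in entrywise perturbation theory [11].

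Let $q(s,s')\ge0$ be given for non-terminal $s$ and $s'\ne s$, with $\sum_{s'}q(s,s')\le1$. Consider the continuous-time chain with rates $q$, killed at rate $\rho>0$. Let $h_\rho(s)$ be its probability of reaching a terminal state from $s$.

**Lemma 3.2**

(a) If at most $L$ non-terminal states, including $s$, can be reached from $s$, then $h_{\lambda\rho}(s)\ge\lambda^{-L}h_\rho(s)$ for every $\lambda\ge1$.

(b) Let a discrete-time process start at $s$. Suppose that, given any history, its jump probabilities lie between $q/\gamma$ and $\gamma q$. If $\ell$ is its time to reach a terminal state, then
$$\gamma^{-2N}h_\rho(s)\le\mathbf E\,(1+\rho)^{-\ell}\le\gamma^{2N}h_\rho(s).$$

**Proof:** Allow the killing rate $\rho_y$ to depend on the state $y$, and fix a non-terminal $y$. Starting from $s$, let $b(s)$ be the probability of visiting $y$, and let $h^0(s)$ be the probability of terminating without visiting $y$. Neither depends on $\rho_y$ or on the rates out of $y$. We have
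$$h(s)=h^0(s)+b(s)h(y),\qquad h(y)=\frac{\sum_{s'}q(y,s')h^0(s')}{\rho_y+\sum_{s'}q(y,s')(1-b(s'))}.$$
Multiplying $\rho_y$ by $\lambda$ therefore divides $h(s)$ by at most $\lambda$, and has no effect if $y$ cannot be reached. This proves (a).

Likewise, changing the rates out of $y$ by factors in $[1/\gamma,\gamma]$ changes $h(s)$ by a factor of at most $\gamma^2$. Changing all the rows in this way costs at most $\gamma^{2N}$.

For (b), put $v=1$ on terminal states and consider the equation
$$(1+\rho)v(y)=\max_{q'}\Big[v(y)+\sum_{s'}q'(y,s')\big(v(s')-v(y)\big)\Big].$$
The maximum is over rows between $q/\gamma$ and $\gamma q$ with sum at most one. By contraction there is a unique solution. It is the function $h_\rho$ of the maximizing rows, and so $v\le\gamma^{2N}h_\rho$. Along the given process, $(1+\rho)^{-t}v(\text{state at }t)$, stopped at $\ell$, is a bounded supermartingale. This gives the upper bound. Replacing the maximum by a minimum gives the lower bound. ∎

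### III.2 A Starting Configuration

Fix $z$, put $T=T(z^{-1/2})$, and assume that $T<\infty$. Let $\sigma_0$ be the first time at which $\min(Z_1,Z_2)=z$.

For a steady automaton, we shall find a moment at which the leader has a definite lead and also holds at least half the probability. From there at most $n$ states remain, which accounts for the better exponent.

**Lemma 3.3** There are an integer constant $B$, a stopping time $\sigma\ge\sigma_0$, a set $I\subseteq\{1,2\}$, an action $m\in I$, and an event $E_0$ determined at time $\sigma$, such that $\mathbf P_o(E_0)\ge c$. On $E_0$ we have $\sigma_0<\tau$ and, at time $\sigma$,
$$Z_i\ge z\ \text{ and }\ |d'_i-a|\le B/\sqrt z\quad(i=1,2),\qquad Z_i\le Bz\quad(i\in I).$$
In the general case $I=\{m\}$. In the steady case $I=\{1,2\}$, and at time $\sigma$ we also have
$$p_m\ge\tfrac12,\qquad d'_m-d'_{3-m}\ge c_0/\sqrt z$$
for a constant $c_0>0$.

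**Proof:** First, $\sigma_0<\infty$ almost surely under $\mathbf P_o$. Otherwise, with positive probability, $\tau=\infty$ and some action $i\le2$ is tried fewer than $z$ times. This event would keep a positive probability when $d_i$ is raised by $z^{-1/2}$, contradicting $T<\infty$.

Hence $\mathbf P_o(\sigma_0<\tau)\ge1/2$ by (3.4). By (3.3), for a suitable constant $B_0$, both estimates at $\sigma_0$ are within $B_0/\sqrt z$ of $a$, except with probability $1/8$. One of the two counts equals $z$. Taking $\sigma=\sigma_0$, and choosing $m$ to be the action for which this is more likely, proves the general case.

In the steady case each action is always chosen with probability at least $\mu=1/(2n)$, so $\mathbf E_o\sigma_0\le2z/\mu$. After enlarging $B_0$, the following hold together with probability at least $1/4$: $\sigma_0<\tau$, both estimates are within $B_0/\sqrt z$ of $a$, and both counts are at most $B_0z$. Fix such a history, and count time from $\sigma_0$.

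Continue the process under an auxiliary law $\Pi$. Draw independent variables $\theta_i\sim\mathrm{Beta}(Z_id'_i,\,Z_i(1-d'_i))$, and use $(\theta_1,\theta_2)$ as the environment. At every later time, $d'_i$ is the conditional mean of $\theta_i$, and the conditional variance is at most $1/(4(Z_i+1))$. Consequently $Y_t=d'_1(t)-d'_2(t)$ is a martingale with limit $Y_\infty=\theta_1-\theta_2$, and
$$\mathbf E_\Pi(d'_i(t)-a)^2\le C/z,\qquad\mathbf E_\Pi(Y_\infty-Y_t)^2\le1/(\mu t).\tag{3.5}$$
The second bound holds because $Z_i(t)$ dominates a binomial variable with parameters $t$ and $\mu$.

The Beta laws are asymptotically normal, uniformly over our histories, with standard deviations of order $z^{-1/2}$. Also $|Y_0|\le2B_0/\sqrt z$. Thus each of the events $Y_\infty\ge z^{-1/2}$ and $Y_\infty\le-z^{-1/2}$ has probability at least a constant $c_1>0$. Since $\mathbf E_\Pi Y_\infty=Y_0$, we obtain $\mathbf E_\Pi|Y_\infty|\ge|Y_0|+2c_1/\sqrt z$. With $t=\lceil1/(\mu c_1^2)\rceil z$, (3.5) gives
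$$\mathbf E_\Pi|Y_t|\ge|Y_0|+c_1/\sqrt z .\tag{3.6}$$

Let $\chi_k=1$ if $p_1\ge1/2$ at time $k$, and $\chi_k=-1$ otherwise. Steadiness gives $\chi_{k+1}Y_{k+1}\ge\chi_kY_{k+1}$. So $\chi_kY_k$ is a submartingale, and $\mathbf E_\Pi\chi_tY_t\ge-|Y_0|$. Adding (3.6) yields
$$\mathbf E_\Pi(\chi_tY_t)^+\ge c_1/(2\sqrt z).$$
By (3.5) and the Paley–Zygmund inequality, $\Pi\{\chi_tY_t\ge c_1/(4\sqrt z)\}\ge c$. By Chebyshev's inequality we may also require both estimates to be within $B/\sqrt z$ of $a$, for a large constant $B$. Call the resulting event $E$, so that $\Pi(E)\ge c$.

By (3.5), each of the $t$ iterations contributes at most $C/z$ to the relative entropy of $\Pi$ with respect to $\mathbf P_o$. The total is at most $C$. The data-processing inequality gives $\Pi(E)\ln(1/\mathbf P_o(E))\le C+\ln2$, and so $\mathbf P_o(E)\ge c$, conditionally on the history.

Take $\sigma=\sigma_0+t$, enlarge $B$ to bound the counts, and let $m$ be the more likely leader on the event obtained. ∎

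### III.3 Proof of the Lower Bound

Let $Z_*$ be the value of $\min(Z_1,Z_2)$ at time $\tau$, with $Z_*=\infty$ if $\tau=\infty$. We shall show that
$$\mathbf E_o\big[e^{-Z_*/z};\ Z_*\ge z\big]\ge c\,(z/T)^L .\tag{3.7}$$
There is nothing to prove if $T=\infty$. Otherwise we start from Lemma 3.3.

**Step 1: Introducing a true gap.** Let $\epsilon=J/\sqrt z$, where $J\ge32B$ is a large constant. Obtain $d$ from $o$ by raising $d_m$ by $\epsilon$ and, in the steady case, lowering the other coordinate by $\epsilon$. Then $\mathbf E_d\tau\le T$, and $\mathbf P_d(E_0)\ge c$ by Lemma 3.1.

Let $G$ be the event that the centered reward sums after $\sigma$ satisfy
$$|S_i(k)|\le\epsilon(z+k)/32\qquad(k\ge0,\ i=1,2)$$
and, in the steady case, that $m$ remains the leader forever after $\sigma$.

Condition on a history in $E_0$. By (3.2), the first requirement fails with probability at most $4e^{-J^2/128}$. For the second, let $\bar u$ be the midpoint of the two estimates at $\sigma$. Each of $Z_m(d'_m-\bar u)$ and $Z_{3-m}(\bar u-d'_{3-m})$ starts from at least $c_0\sqrt z/2$, and has drift at least $\epsilon/2$ per trial. By (3.2), they both stay positive except with probability $2e^{-2c_0J}$. We fix $J$ so that $\mathbf P_d(G\mid E_0)\ge3/4$.

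Let $\sigma'\ge\sigma$ be the first time at which $Z_i\ge64Bz$ for all $i\in I$. It is finite almost surely under $\mathbf P_d$. On $E_0\cap G$, from time $\sigma'$ on, the trials up to $\sigma$ contribute at most $\epsilon/32$ to each estimation error, and so do the later trials. Therefore
$$\|\mathbf D'-d\|\le\epsilon/16\quad\text{at all times from }\sigma'\text{ on}.\tag{3.8}$$

For a suitable $C_1$, the event $G_1=\{\sigma'<\infty,\ Z_i(\sigma')\le C_1z\text{ for all }i\in I\}$ has conditional probability at least $3/4$ given $E_0$. In the general case it is almost sure, and in the steady case this follows from Markov's inequality. A further use of Markov's inequality gives a $C_2$ such that
$$F=E_0\cap G\cap G_1\cap\{\tau\le C_2T\}\quad\text{satisfies}\quad\mathbf P_d(F)\ge c .$$
On $F$ we have $\tau>\sigma_0\ge z/2$, and hence $T\ge cz$.

Suppose that at least half of the probability of $F$ lies in $\{\tau\le\sigma'\}$. By Lemma 3.1, $\mathbf P_o(E_0\cap G_1\cap\{\tau\le\sigma'\})\ge c$. On this event $z\le Z_*\le C_1z$, and (3.7) follows from $T\ge cz$.

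Otherwise there is a non-terminal state $s$ for which the event
$$E=E_0\cap G_1\cap\{\text{the state at }\sigma'\text{ is }s\}\cap\{\|\mathbf D'(\sigma')-d\|\le\epsilon/8\}$$
satisfies $\mathbf P_d(E\cap F)\ge c$. Lemma 3.1 gives $\mathbf P_o(E)\ge c$. In the steady case $p_m(s)\ge1/2$, because $m$ remains the leader on $F$.

**Step 2: Comparing with a Markov chain.** Let $q$ consist of the jump probabilities in the environment $d$ when the estimate supplied to $K$ is fixed at $d$. At most $L$ non-terminal states can be reached from $s$ under $q$. In the steady case this is because $p_m$ starts from at least $1/2$ and cannot decrease.

From time $\sigma'$ on, consider the *clipped* automaton, which replaces $u$ by $d$ whenever $\|u-d\|>\epsilon/4$. Let $\ell$ be its remaining convergence time. By tameness, Lemma 3.2(b) applies to it with $\gamma=3\kappa$. This remains true if the reward probabilities of actions 1 and 2 vary with the history within $[1/4,3/4]$.

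By (3.8), the clipped and true automata agree on $E\cap F$, where $\ell\le C_2T$. Hence
$$c\le\mathbf P_d(E\cap F)\le e^{C_2}\gamma^{2N}h_{1/T}(s).$$
Let $\rho=R/z$, where $R$ is a large constant, so that $\rho T\ge1$. Lemma 3.2(a) gives
$$h_\rho(s)\ge c\,(\rho T)^{-L}.\tag{3.9}$$

**Step 3: Removing the clipping.** Early convergence is a rare event, so we must check that it does not occur mainly through clipping. Condition on any history in $E$. Let $M_i(t)$ be the centered reward sum of action $i$ over the $t$ iterations after $\sigma'$. Put $w=\epsilon z/8\ge\sqrt z/8$, and define
$$G_2=\{|M_i(t)|\le w\text{ for all }t\le\ell\text{ and }i=1,2\}.$$
On $G_2$ the estimates stay within $\epsilon/4$ of $d$, and no clipping occurs.

Fix $i$ and a sign, and let $\nu$ be the first time at which $\pm M_i>w$. Tilt the responses of action $i$ exponentially, with parameter $\pm\sqrt\rho$, until time $\nu$. For large $z$ we have $\rho\le1$, and the tilted reward probability lies in $[1/4,3/4]$.

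On $\{\nu\le\ell<\infty\}$, Hoeffding's lemma shows that the density of the tilted law is at least $\exp(w\sqrt\rho-\rho\ell/8)$. Since $e^{\rho/8}/(1+\rho)\le1/(1+\rho/2)$, Lemma 3.2 gives
$$\mathbf E_d\big[(1+\rho)^{-\ell};\nu\le\ell\big]\le e^{-\sqrt R/8}\,\mathbf E_{\rm tilted}(1+\rho/2)^{-\ell}\le e^{-\sqrt R/8}\gamma^{2N}2^Nh_\rho(s).$$
There are four choices of $i$ and the sign, whereas $\mathbf E_d(1+\rho)^{-\ell}\ge\gamma^{-2N}h_\rho(s)$. For a sufficiently large constant $R$, it follows that
$$\mathbf E_d\big[(1+\rho)^{-\ell};G_2\big]\ge\tfrac12\gamma^{-2N}h_\rho(s).\tag{3.10}$$

**Step 4: Returning to the tied environment.** Suppose that action $i$ is tried $\ell_i$ times during these $\ell$ iterations. The logarithm of the likelihood ratio of $o$ to $d$ over these iterations is
$$-\sum_{i=1,2}\Big(\ell_i\,\mathrm{kl}(d_i,a)+M_i(\ell)\ln\frac{d_i(1-a)}{a(1-d_i)}\Big),$$
where kl is the Bernoulli relative entropy. On $G_2$ this is at least $-C_3(1+\ell/z)$, with $C_3$ independent of $R$.

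Require also that $R\ge2(C_3+1)$, so that $(1+\rho)^{-\ell}\le e^{-(C_3+1)\ell/z}$. Then (3.10) gives $\mathbf E_o[e^{-\ell/z};G_2]\ge c\,h_\rho(s)$ for every history in $E$. On $E\cap G_2$ we have $z\le Z_*\le C_1z+\ell$. Since $\mathbf P_o(E)\ge c$,
$$\mathbf E_o\big[e^{-Z_*/z};\ Z_*\ge z\big]\ge c\,h_\rho(s).\tag{3.11}$$
Together with (3.9), this proves (3.7).

**Step 5: Summing over scales.** For finite $Z_*$, the sum of $e^{-Z_*/z}$ over the powers of two $z\le Z_*$ is at most $\sum_{k\ge0}e^{-2^k}<1$. By (3.4) and (3.7),
$$\sum_{j\ge j_0}\big(2^j/T(2^{-j/2})\big)^L\le C\,\mathbf P_o(\tau<\infty)\le2C\delta ,$$
where $2^{j_0}$ is the first admissible value of $z$. For $2^{-(j+1)/2}\le x\le2^{-j/2}$ we have $x^2T(x)\ge2^{-j-1}T(2^{-j/2})$. Thus (3.1) holds with $x_1=2^{-j_0/2}$, which proves Theorem 3.1. ∎

## IV. RETREATING AUTOMATA

### IV.1 Motivation

To attain the bound, the automaton should have to take all its steps during a single false signal before it can err. It must therefore undo the progress caused by earlier false signals. We combine the two rules of [8]. The automaton *advances* slowly, at a rate governed by the estimated gap, as the DTSE does. It *retreats* at a rate independent of the gap, like the DPA.

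Call $\varphi:(0,1]\to[1,\infty)$ a *profile* if it is non-increasing and $\varphi(x/2)\le2\varphi(x)$. Its *gain* is $f(x)=x^2/\varphi(x)$, with $f(0)=0$ and $f(x)=f(1)$ for $x>1$. The gain is non-decreasing, and $f(2x)\le8f(x)$.

### IV.2 The Discrete and Continuous Algorithms

In this section $L=(r-1)(n-1)+1$, which equals $n$ for two actions. For each action $j$ we define a *ray* of probability vectors $\mathbf P_{j,0},\dots,\mathbf P_{j,L}$. All rays start from the uniform vector. Each of the first $L-1$ steps moves probability $1/(rn)$ to $j$ from the lowest-numbered other action that has more than $1/(rn)$. The last step leads to the unit vector $\mathbf e_j$.

```
ALGORITHM Retreat
Parameters
    f      : the gain of a profile.
    (j,k)  : the current state, position k on ray j.
Method
    Initialize k = 0, and initialize D' by trying each action once.
    Repeat
        Step 1 : Choose an action according to P(j,k), and refresh D'.
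        Step 2 : If k > 0 and some estimate exceeds that of action j
                     k := k - 1                                 (retreat)
                 Else if there is a leader m
                     With probability f(g(D')) : j := m, k := k + 1  (advance)
    Until k = L
END ALGORITHM Retreat
```

This is an 8-tame DEA of resolution $n$, and it is steady when $r=2$. No probability decreases by more than $1/(rn)$ in one iteration, so it also has the moderation property of [8].

The *continuous* version has states $(j,y)$ with $y\in[0,1]$, and starts from $y=0$. It chooses $j$ with probability $0.99y$, and otherwise chooses uniformly. A retreat sets $y=0$. An advance takes place without a coin toss, and sets $j=m$ and $y=\min\{1,y+f(g(\mathbf D'))\}$. The automaton converges when $y=1$, at which point $p_j>0.99$. It too uses only its probability vector and the estimates.

**Theorem 4.1** For every profile $\varphi$, Algorithm Retreat satisfies $T(x)\le C\varphi(x)/x^2$. In every environment with a unique best action, its error probability is at most
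$$C\int_0^1\varphi(x)^{-L}\,\frac{dx}{x}.$$
Here $C$ depends only on $r$ and $n$.

**Theorem 4.2** There are constants $A$ and $C$, depending only on $r$, such that for every $\delta\le1/4$ the continuous version with
$$\varphi(x)=A\ln\frac{2+\log_2(1/x)}{\delta}$$
is $\delta$-accurate and satisfies $T(x)\le C\varphi(x)/x^2$.

### IV.3 Proof of Convergence

Until convergence every action has probability at least $\mu$, where $\mu=1/(rn)$ in the discrete version and $\mu=0.01/r$ in the continuous one. Constants in this subsection depend only on $r$ and $\mu$.

We may generate the actions as follows. With probability $r\mu$ an iteration is *forced* and its action is uniform. Otherwise the action is drawn from the residual distribution. The discrete advance at time $t$ is decided by the test $U_t\le f(g(\mathbf D'))$, with $U_t$ uniform on $[0,1]$. The responses, the forced draws and the $U_t$ are independent.

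Let $t_1\ge1$ be the least time such that, for all $t\ge t_1$, each action has at least $\mu t/2$ forced draws among the first $t$ iterations. By Hoeffding's inequality, $\Pr\{t_1>t\}\le Ce^{-ct}$. Let $S_i(k)$ be the centered sum of the first $k$ rewards of action $i$, and let $b$ be the best action.

**The convergence time.** Put $x=g(d)$. Let $k_*$ be the least index from which $|S_i(k)|\le xk/4$ for all $i$. By (3.3), $\mathbf Ek_*\le C/x^2$. After time $\max(t_1,2k_*/\mu)$, which is independent of the $U_t$, action $b$ leads by at least $x/2$.

The discrete automaton then needs at most $L$ retreats and $L$ advances, and each advance has mean waiting time at most $1/f(x/2)$. The continuous one needs at most $2+1/f(x/2)$ iterations. In both cases $\mathbf E_d\tau\le C\varphi(x)/x^2$. This bound decreases with $x$, so both claims about $T$ follow.

**The error probability.** Fix $j\ne b$. It suffices to bound the probability of converging to $j$. Put $v=\max\{d_b(1-d_b),\,d_j(1-d_j)\}$. If $v=0$ then $j$ never leads, so assume that $v>0$.

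*Block* $l\ge0$ consists of the iterations $2^l\le t<2^{l+1}$. At a time $t\ge t_1$ in this block, all counts lie in $[\mu2^{l-1},2^{l+1}]$. Call the block *clearing* if
$$S_b(k)/k>S_j(k')/k'\quad\text{for all }k,k'\in[\mu2^{l-1},2^{l+1}].$$
This property depends only on the responses. Let $l_0$ be the least integer with $v2^{l_0}\ge V_0$, where $V_0$ is a large constant. In the discrete case we take $V_0\ge L$.

**Lemma 4.1** For $l\ge l_0$ and $k\ge1$, the probability that none of the blocks $l,\dots,l+k-1$ is clearing is at most $Ce^{-ck}$.

**Proof:** Fix a power of two $\lambda\ge2/\mu$. Put $k_2=2^{l+1}$, $k_1=k_2/(2\lambda)$, $k_0=k_1/2$ and $\omega=\sqrt{vk_2}$. Condition on the first $k_0$ responses of both actions, and let
$$V=\frac{S_b(k_0)^2+S_j(k_0)^2}{vk_0},\qquad V'=\frac{S_b(k_2)^2+S_j(k_2)^2}{vk_2}.$$
The unconditional mean of $V$ is at most 2, and the conditional mean of $V'$ is at most $V/4+2$.

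Suppose that $V\le8$, so that both sums at $k_0$ have absolute value at most $2\omega$. Assume that $b$ has variance $v$; the other case is the same with the roles and signs reversed. Consider three independent events:

1. $S_b(k_1)-S_b(k_0)\ge(5+8\lambda)\omega$.
2. $|S_b(k)-S_b(k_1)|\le2\omega$ for all $k\in[k_1,k_2]$.
3. $|S_j(k)-S_j(k_0)|\le2\omega$ for all $k\in[k_0,k_2]$.

The first has probability at least $c$ by the Berry–Esseen theorem, provided that $V_0$ is large. Each of the others has probability at least $3/4$ by Kolmogorov's inequality. Together they give, for $k,k'\in[k_1,k_2]$,
$$S_b(k)/k\ge(1+8\lambda)\omega/k_2>4\omega/k_1\ge S_j(k')/k'.$$
Thus, when $V\le8$, the block is clearing with conditional probability at least a constant $c_2>0$.

Let $\eta=c_2/8$. The conditional mean of $(1+\eta V')\mathbf 1\{\text{block }l\text{ is not clearing}\}$ is at most $1-c_2/2$ if $V\le8$, and at most $1+\eta V/2$ if $V>8$. In both cases it is at most $(1-c)(1+\eta V)$.

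The variable $V'$ is the variable $V$ of block $l+\log_2(4\lambda)$. Iterating over blocks with this spacing proves the lemma. ∎

We next bound the size of a false signal. Define
$$\xi_l=2^{-l/2}\Big(\max_{k\le2^{l+1}}|S_b(k)|+\max_{k\le2^{l+1}}|S_j(k)|\Big),\qquad H=2t_1+\frac4{\mu^2}\sum_{l<l_0}\xi_l^2 .$$

**Lemma 4.2** For all $l\ge0$, $k\ge1$ and $y>0$:

(a) $\Pr\{\xi_l>y\}\le Ce^{-cy^2}$.

(b) $\Pr\{\xi_l^2+\dots+\xi_{l+k-1}^2>Ck\}\le e^{-k}$.

(c) $\Pr\{H>y\}\le Ce^{-cy}$.

**Proof:** Part (a) is Hoeffding's maximal inequality.

For (b), put $\zeta_l=\xi_l$. For $i>l$, define $\zeta_i$ like $\xi_i$, but using the increments $S(k')-S(2^i)$ for $2^i\le k'\le2^{i+1}$. The $\zeta_i$ are independent, and $\mathbf Ee^{c\zeta_i^2}\le2$. Since $\xi_i\le2^{-1/2}\xi_{i-1}+\zeta_i$, Minkowski's inequality gives $\sum\xi_i^2\le C\sum\zeta_i^2$ over the $k$ blocks. Markov's inequality, applied to $\exp(c\sum\zeta_i^2)$, proves (b).

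For (c), let $X$ count the occurrences of the less likely response among the first $2^{l_0}$ responses of each of the two actions. It is a sum of independent indicators with mean at most $4v2^{l_0}\le8V_0$, and so it has an exponential tail. For $l<l_0$ we have $2^{l/2}\xi_l\le\min\{2^{l+2},X+8V_0\}$. Summing two geometric series gives $\sum_{l<l_0}\xi_l^2\le16(X+8V_0)$. With the tail bound on $t_1$, this proves (c). ∎

Put $w_t=1$ for $t<2t_1$, and $w_t=(2/\mu)\xi_l2^{-l/2}$ for later $t$ in block $l$. Whenever $j$ leads, $g(\mathbf D')\le d'_j-d'_b\le w_t$.

Call $t$ *early* if $t<\max(2t_1,2^{l_0})$, and define
$$a_*=\sum_{t\text{ early}}f(w_t)\le\frac H{\varphi(1)},\qquad a_l=2^lf\big((2/\mu)\xi_l2^{-l/2}\big)\le\frac{C(1+\xi_l)^3}{\varphi(2^{-l/2})}.\tag{4.1}$$
The two inequalities follow from $f(x)\le x^2/\varphi(1)$ and $f(2x)\le8f(x)$, respectively.

Throughout a clearing block with $l\ge l_0$ and $2^l\ge t_1$ we have $d'_b>d'_j$. Such a block contains no advance on ray $j$, and is long enough to undo all progress on that ray. Delete these blocks, and call the remaining maximal intervals of time *segments*. To converge to $j$, the automaton must traverse the whole ray within one segment.

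A *run* is a maximal sequence of consecutive non-clearing blocks with indices at least $l_0$. The times of a segment that are not early lie within a single run.

**Proof of Theorem 4.1:** Convergence to $j$ requires a segment with $L$ times at which $U_t\le f(w_t)$. Given the responses and the forced draws, the union bound shows that this has probability at most
$$\sum_{\text{segments}}\Big(\sum_{t\in\text{segment}}f(w_t)\Big)^L\le2^L\Big(a_*^L+\sum_{\text{runs}}\Big(\sum_{l\in\text{run}}a_l\Big)^L\Big).$$
Let $m_l$ be the length of the run containing block $l$, with $m_l=1$ if the block is clearing. By Hölder's inequality, the sum over runs is at most $\sum_{l\ge l_0}m_l^{L-1}a_l^L$.

If $m_l\ge2k$, the run contains either the $k$ blocks that begin with $l$ or the $k$ blocks that end with $l$. By Lemma 4.1, $m_l$ has an exponential tail, uniformly in $l$. Now (4.1), Lemma 4.2 and the Cauchy–Schwarz inequality bound the probability of converging to $j$ by
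$$C\sum_{l\ge0}\varphi(2^{-l/2})^{-L}\le C\int_0^1\varphi(x)^{-L}\,\frac{dx}{x}.$$
Summing over $j\ne b$ completes the proof. ∎

**Proof of Theorem 4.2:** Convergence to $j$ requires a segment with $\sum f(w_t)\ge1$. So either $a_*\ge1/2$, or some run has $\sum a_l\ge1/2$. By (4.1) and Lemma 4.2(c), the first event has probability at most $C(\delta/2)^{cA}$. This is at most $\delta/(2r)$ for large $A$.

For $l\ge l_0$, put $\Lambda_l=\ln((l+2)/\delta)$ and $k_l=\lceil A_1\Lambda_l\rceil$. By Lemmas 4.1 and 4.2(b), except with probability $Ce^{-ck_l}$, one of the $k_l$ blocks that begin with $l$ is clearing, and the sum of $\xi_i^2$ over these blocks is at most $Ck_l$. Fix $A_1$, independently of $A$, so that the exceptional probabilities sum to at most $\delta/(2r)$.

Outside the exceptional events, consider a run that starts at $l$. In each of its blocks $i$, the quantity $w=(2/\mu)\xi_i2^{-i/2}$ is at most $C\sqrt{\Lambda_l}\,2^{-l/2}$. We claim that, for $w>0$,
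$$\varphi(\min\{w,1\})\ge cA\Lambda_l .$$
If $l+2\le1/\delta$, this follows from $\Lambda_l\le2\ln(1/\delta)$. Otherwise $\Lambda_l\le2\ln(l+2)$ and $w\le C2^{-l/4}$, and the claim follows from the definition of $\varphi$.

Since $f(w)\le w^2/\varphi(\min\{w,1\})$, the run satisfies
$$\sum a_i\le\frac{C\sum\xi_i^2}{A\Lambda_l}\le\frac CA<\frac12$$
for large $A$. The probability of converging to $j$ is therefore at most $\delta/r$, and summing over $j\ne b$ completes the proof. ∎

## V. CONSEQUENCES AND DISCUSSION

### V.1 Rate of Convergence and Accuracy

**Corollary 5.1** Under the hypotheses of Theorem 3.1, and with its value of $L$:

(a) $T(x)\ge c\,\delta^{-1/L}x^{-2}$ for every $x\le x_1/2$.

(b) For every $A>0$, we have $T(x)>A\,x^{-2}(\ln\frac1x)^{1/L}$, except when $\ln\frac1x$ lies in a set of density zero.

**Proof:** For (a), restrict (3.1) to $[x,2x]$ and use the monotonicity of $T$. For (b), put $y=\ln\frac1x$. By (3.1), the integral of $1/y$ over the large exceptional values of $y$ is finite, and so they have density zero. ∎

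**Corollary 5.2** Fix $n$ and a profile $\varphi$. A tame, steady, $\frac14$-accurate two-action DEA of resolution $n$ with $T(x)=O(\varphi(x)/x^2)$ exists if and only if
$$\int_0^1\varphi(x)^{-n}\,\frac{dx}{x}<\infty .$$
In that case, for every $\delta\le1/4$, there is a $\delta$-accurate one with $T(x)\le C\delta^{-1/n}\varphi(x)/x^2$, where $C$ depends only on $n$ and $\varphi$.

**Proof:** Necessity is Theorem 3.1. For sufficiency, apply Theorem 4.1 to a large constant multiple of $\delta^{-1/n}\varphi$. ∎

For example, let $\Lambda=10+\ln\frac1x$. The overhead $(\Lambda\ln^2\Lambda)^{1/n}$ is attainable in this class, and $(\Lambda\ln\Lambda)^{1/n}$ is not.

For general $r$, Algorithm Retreat has $N=r(L-1)+1$ non-terminal states, so its exponent $L$ is at least $N/r$. The exponent in the general case of Theorem 3.1 is therefore correct to within a factor of $r$.

### V.2 The Random Number Generator

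One motivation for discretization in [8] is that it removes the need for random numbers of unlimited precision. Algorithm Retreat uses arbitrarily small probabilities, and for tame automata this is unavoidable.

**Corollary 5.3** Let a tame DEA be $\frac14$-accurate, and suppose that the non-zero values of $K$ are bounded away from zero. Then $T(x)=\infty$ for all sufficiently small $x$. In particular, no setting of the DPA or the DTSE is $\frac14$-accurate with $T$ finite everywhere.

**Proof:** Otherwise $T(x)$ is finite for every $x$. Follow Section III.3 for any large $z$. If the argument ends in Step 1, the left side of (3.7) is at least a constant.

If it does not, then $h_\rho(s)>0$, so a path of at most $N$ jumps of positive rate leads from $s$ to a terminal state. By hypothesis, the positive rates are bounded below independently of $z$. So is $h_\rho(s)$, and by (3.11) so is the left side of (3.7). This contradicts the summability proved in Step 5. ∎

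## VI. CONCLUSION

The adaptive behaviour noticed in [8] can be developed into a guarantee. With randomized steps, a single DEA of any prescribed resolution can be $\delta$-accurate in all environments. For tame, steady two-action automata, Corollary 5.2 gives an exact test for the attainable speeds, and the resolution appears as the exponent in that test.

The same results limit the benefit of discretization. A continuous estimator automaton attains the iterated-logarithm rate of procedures that use the trial counts. Every tame $\frac14$-accurate DEA is slower by a power of $\ln\frac1x$ at almost all scales. This is consistent with the speed comparisons in [8], in which the parameters were tuned to each environment.

Two questions remain. For tame automata that are not steady, the best exponent is determined only to within a factor of $r$. Also, our constants depend on the resolution, so the bounds do not describe the transition to the continuous rate when $n$ grows as $\delta$ decreases.
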